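\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{theorem}
\theorembodyfont{\rmfamily}

\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}

\newcommand{\tm}{\theta_{\rm m}}
\newcommand{\tb}{\theta_{\rm b}}
\newcommand{\ab}{a_{\rm b}}
\newcommand{\ssk}{s^{\rm s}_k}
\newcommand{\srk}{s^{\rm r}_k}
\newcommand{\isk}{i^{\rm s}_k}
\newcommand{\irk}{i^{\rm r}_k}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\QED}{\QEDopen}

\title{\LARGE \bf
Asymptotic Security of Control Systems by a Telescoping Sum:\\
A Short Proof for Pairwise Informative Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
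This study gives a short proof of the asymptotic security theorem of Sasahara, Sar{\i}ta\c{s}, and Sandberg.
The theorem concerns a repeated signaling game over finite alphabets in which every attack changes the state and the measurement channel is informative.
It says that an attacker whose best responses keep a Bayesian defender's belief away from certainty attacks only finitely many times, almost surely.
Our proof is a telescoping sum for the square root of the defender's odds, and it needs neither monotonicity of an estimated belief nor a martingale convergence theorem.
One hypothesis has to be made precise, because the original condition on mutual information leaves the law of the state unspecified.
We impose the condition on each pair of states, uniformly in time.
This is how the original proof uses it, and it adds nothing when there are two states.
A four-state example shows that the statement is false if the condition is imposed only on the law generated by play.
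\end{abstract}

\section{Introduction}
\label{sec:intro}

An attack on a control system leaves a statistical trace in its measurements, and a defender who knows the system can accumulate that evidence over time.
Much work on resilience therefore asks how much harm is compatible with remaining hard to detect; see, e.g., \cite{Bai,Santi}.

Sasahara, Sar{\i}ta\c{s}, and Sandberg~\cite{SSS} studied the long-run form of this question through a repeated signaling game.
Their defender updates a belief on the presence of an attacker and hides her reactions.
Their main theorem says that, if best responses keep this belief away from one, then the attacker eventually behaves benignly.
The proof works with the attacker's estimate of the belief.
It expands the estimate over the defender's histories, proves its monotonicity by two applications of the weighted arithmetic mean--geometric mean inequality, and then argues by contradiction near its limit.

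This study shows that no limit of the belief, or of its estimate, has to be found.
Let $V_k$ be the square root of the defender's odds in favor of normal operation, and let $D_k$ be the squared Hellinger distance between the actual and the nominal law of the $k$th measurement.
Under the malicious type, Bayes' rule gives
\[
 \E[V_{k+1}]=\E[V_k]-\E[V_kD_k].
\]
Hence $\sum_k V_kD_k$ is finite almost surely.
The hypothesis on the belief says exactly that $V_k$ stays away from zero, so $\sum_k D_k$ is finite.
If every attack contributes at least a fixed amount to this sum, there are finitely many attacks.
The only limit theorem involved is monotone convergence.

The last step needs an informative channel, and here the statement in~\cite{SSS} requires care.
It assumes $\inf_k I(X_k;Y_k)>0$ for the state $X_k$ and the measurement $Y_k$, without specifying the law of $X_k$.
If the law generated by play is meant, the statement is false in general (Proposition~\ref{prop:counter}).
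The proof in~\cite{SSS} uses the condition to tell two given states apart, uniformly in time, and we state it in that pairwise form.
No other hypothesis is strengthened.
Moreover, the summability of $D_k$ is proved with no condition on the channel, so it also gives the theorem under any other reading that supports the original argument (Section~\ref{subsec:scope}).

The closest later work is by Sasahara and Sandberg~\cite{SS21,SS24}.
They treat systems with stochastic dynamics, establish convergence of the belief by martingale analysis, and deduce the attacker's behavior from that convergence.
Another route is to condition on the whole input sequence and apply Kakutani's theorem on product measures~\cite{Kakutani}, or to apply the criterion of Kabanov, Liptser, and Shiryaev~\cite{KLS}.
Our proof has no convergence step for the belief, no conditioning on infinite sequences, and no infinite product, and it invokes none of these results.
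Its ingredients, however, are classical.
Taking the square root of a likelihood ratio is the device of~\cite{Kakutani}.
The one-step identity underlies the Hellinger process~\cite[Ch.~IV]{JS} and appears in Walker's work on Bayesian consistency~\cite[proof of Theorem~4]{Walker}.
Summing a drift relation is standard in stochastic stability~\cite{MT}, and Gossner~\cite{Gossner} bounds a sum of relative entropies in a similar spirit in reputation games.
Our contribution is the observation that this one sum proves the security theorem, together with the clarification of its hypothesis.

Section~\ref{sec:model} recalls the model.
Section~\ref{sec:ana} states the theorem and discusses its scope, Section~\ref{sec:num} evaluates a resulting bound, and Section~\ref{sec:conc} concludes.
The Appendix contains the proofs of the main results.

\subsection*{Notation}
Time runs over $k=0,1,\ldots$, and $x_{0:k}$ stands for $(x_0,\ldots,x_k)$.
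Random signals are capitalized, and $p$ denotes a probability mass function.
The squared Hellinger distance between two laws $m$ and $b$ on a finite set is
\[
 \begin{aligned}
 d(m,b)&:=\frac12\sum_y\left(\sqrt{m(y)}-\sqrt{b(y)}\right)^2\\
 &\phantom{:}=1-\sum_y\sqrt{m(y)b(y)}.
 \end{aligned}
\]
It is continuous, nonnegative, and zero only when $m=b$.

\section{Control System with Bayesian Defense}
\label{sec:model}

\subsection{Motivating Example}
\label{subsec:mot}

Suppose that an attacker can flip a bit on a link, and that a sensor reports the bit correctly with probability $\lambda\in(1/2,1)$.
At a step where the attacker flips the bit, the defender's odds in favor of normal operation are multiplied by $(1-\lambda)/\lambda$ with probability $\lambda$, and by the reciprocal otherwise.
This factor has mean one, so the expected odds reveal nothing.
Its square root has mean $2\sqrt{\lambda(1-\lambda)}<1$.
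Each attack thus consumes, on average, a fixed fraction of a nonnegative quantity.
We carry out the same calculation in the general model of~\cite{SSS}, keeping the numbering of its assumptions.

\subsection{System Description}

A \emph{sender} has a type $\theta\in\{\tb,\tm\}$, benign or malicious.
At step $k$ the system receives an input $U_k\in\mathcal{U}$, and the sender takes an action $A_k\in\mathcal{A}$.
One action $\ab$ represents doing nothing, and we call every other action an \emph{attack}.
The actual state and the nominal state, both in $\mathcal{X}$, are
\[
 X_k=\Sigma_k(U_{0:k},A_k),\qquad \hat X_k=\Sigma_k(U_{0:k},\ab).
\]
A \emph{receiver} obtains a measurement $Y_k\in\mathcal{Y}$ through a channel $\lambda_k(y|x)$ and picks a reaction in $\mathcal{R}$.
The inputs are exogenous and the channel is memoryless.
That is, under pure strategies,
\begin{equation}\label{eq:law}
 p(u_{0:k},y_{0:k}|\theta)=p(u_{0:k})\prod_{j=0}^k\lambda_j(y_j|x_j),
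\end{equation}
where $x_j$ is the state produced by type $\theta$ along the given history.
In~\cite{SSS} the inputs are also independent over time, which we do not need.

\begin{assum}[Valid Defense Architecture]\label{as:defense}
\mbox{}
\begin{enumerate}
\item If $a\neq\ab$, then $\Sigma_k(u_{0:k},a)\neq\Sigma_k(u_{0:k},\ab)$ for all $k$ and $u_{0:k}$.
\item For each pair of distinct states $x,x'$, the mutual information across the channel satisfies $\inf_k I(X_k;Y_k)>0$ for some choice of laws of $X_k$ supported on $\{x,x'\}$.
\end{enumerate}
\end{assum}
The second item is the pairwise form announced in the Introduction.
For a time-invariant channel it just says that different states give different measurement laws.

\begin{assum}[Discrete Variables]\label{as:finite}
Each of $\mathcal{U}$, $\mathcal{X}$, $\mathcal{Y}$, $\mathcal{A}$, and $\mathcal{R}$ is finite.
\end{assum}

\subsection{Game Description}

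The players use pure strategies $a_k=\ssk(\theta,\isk)$ and $r_k=\srk(\irk)$, where $\isk$ and $\irk$ denote their information.
Their immediate utilities are $\mathbf{U}^{\rm s}_k(\theta,x,a,r)$ and $\mathbf{U}^{\rm r}_k(\theta,x,a,r)$.

\begin{assum}[Benign Sender's Preference]\label{as:benign}
For all $k$, $u_{0:k}$, $a\neq\ab$, and $r,r'\in\mathcal{R}$,
\begin{multline*}
 \mathbf{U}^{\rm s}_k(\tb,\Sigma_k(u_{0:k},\ab),\ab,r)\\
 >\mathbf{U}^{\rm s}_k(\tb,\Sigma_k(u_{0:k},a),a,r').
\end{multline*}
\end{assum}

The receiver starts from a belief $\pi_0$ that gives both types positive probability, and she updates it by Bayes' rule:
\begin{equation}\label{eq:bayes}
 \pi_{k+1}(\theta)=\frac{\pi_0(\theta)\,p(\irk|\theta)}{\sum_{\theta'}\pi_0(\theta')\,p(\irk|\theta')}.
\end{equation}
As in the analysis of~\cite{SSS}, the likelihoods are computed with the sender's true strategy profile.
Rule~\eqref{eq:bayes} amounts to updating $\pi_k$ by the likelihood of the new data, which is the rule used in the Appendix of~\cite{SSS}.
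Equations (1) and (2) of that paper, as printed, have $\pi_k$ in place of $\pi_0$.
Section~\ref{subsec:scope} covers that variant too.

\subsection{Best Response Strategies}

\begin{assum}[Covert Reaction]\label{as:info}
The players observe $\isk=\{u_{0:k},a_{0:k-1}\}$ and $\irk=\{u_{0:k},\hat x_{0:k},y_{0:k},r_{0:k-1}\}$, respectively.
\end{assum}
The sender cannot see $\pi_k$.
She replaces it by its conditional expectation $\hat\pi_k$ given her type and $i^{\rm s}_{k-1}$.

\begin{defin}[Best Response Strategy]\label{def:br}
A profile $\{\ssk\}$ is a \emph{best response profile} if there is a profile $\{\srk\}$ such that, for every step, type, and information set:
\begin{enumerate}
\item $\ssk$ maximizes the sender's expected immediate utility against $\srk$;
\item $\srk$ maximizes the receiver's expected immediate utility against $\ssk$, when her belief before step $k$ is taken to be $\hat\pi_k$ and is updated using $s^{\rm s}_{0:k}$.
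\end{enumerate}
\end{defin}

\section{Analysis: Asymptotic Security}
\label{sec:ana}

\subsection{Definition of Asymptotic Security}

We need only one consequence of Definition~\ref{def:br}.

\begin{prop}[Benign Sender's Strategy]\label{prop:benign}
If Assumption~\ref{as:benign} holds, the benign type always plays $\ab$ in a best response profile.
\end{prop}
\begin{proof}
Whatever reactions follow, $\ab$ gives her a strictly higher utility than any other action.
It therefore gives a strictly higher expected utility.
\end{proof}

From now on, probabilities and expectations refer to play by the malicious type, so that $A_k=\ssk(\tm,I^{\rm s}_k)$.

\begin{defin}[Asymptotic Security]
The system is \emph{asymptotically secure} if, under every best response profile, almost surely $A_k=\ab$ for all sufficiently large $k$.
\end{defin}

\subsection{Asymptotic Security by a Telescoping Sum}

As in~\cite{SSS}, the attacker's aversion to detection is a hypothesis.

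\begin{assum}[Players' Preference]\label{as:pref}
Under every best response profile, $\limsup_k\pi_k(\tm)<1$ almost surely.
\end{assum}

Write $m_k:=\lambda_k(\cdot|X_k)$ and $b_k:=\lambda_k(\cdot|\hat X_k)$ for the actual and nominal measurement laws, and set
\[
 D_k:=d(m_k,b_k),\qquad V_k:=\sqrt{\pi_k(\tb)/\pi_k(\tm)}.
\]

\begin{theorem}[Asymptotic Security]\label{thm:main}
Under Assumptions~\ref{as:finite}--\ref{as:pref}, every best response profile satisfies $\sum_kD_k<\infty$ almost surely.
If Assumption~\ref{as:defense} also holds, then the system is asymptotically secure.
\end{theorem}

The second assertion is~\cite[Theorem~1]{SSS}, with the channel condition in pairwise form.
Both assertions come from the following bound.

\begin{lem}[Attacker's Budget]\label{lem:budget}
Under Assumptions~\ref{as:finite} and~\ref{as:info}, every profile in which the benign type always plays $\ab$ satisfies
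\[
 \E\left[\sum_{k=0}^\infty V_kD_k\right]\leq V_0.
\]
\end{lem}
Lemma~\ref{lem:budget} and Theorem~\ref{thm:main} are proved in the Appendix.

The lemma gives the attacker a budget $V_0$, from which step $k$ draws $V_kD_k$.
She can keep attacking only if the draws become small, through either invisible attacks or a belief close to one.
Assumption~\ref{as:defense} excludes the first possibility, and Assumption~\ref{as:pref} excludes the second.
The relevant constant is
\[
 \delta:=\inf_k\min_{x\neq x'}d\big(\lambda_k(\cdot|x),\lambda_k(\cdot|x')\big),
\]
which the proof of Theorem~\ref{thm:main} shows to be positive under Assumptions~\ref{as:defense} and~\ref{as:finite}.

\subsection{Scope of the Theorem}
\label{subsec:scope}

This subsection is not needed for the proof of Theorem~\ref{thm:main}.
We first explain why the channel condition has to be made precise.

\begin{prop}[Information under Play Is Insufficient]\label{prop:counter}
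There is a four-state system that satisfies Assumption~\ref{as:defense}.1 and Assumptions~\ref{as:finite}--\ref{as:pref}, has $I(X_k;Y_k)=\log2$ for every step, type, and strategy, and is not asymptotically secure.
\end{prop}
\begin{proof}
Let the inputs be independent fair bits, and let $\mathcal{A}=\{0,1\}$, $\ab=0$, and $\mathcal{R}=\{0\}$.
Put $X_k=(U_k,A_k)$, and let the channel output the first coordinate, so that $Y_k=U_k$.
Every attack changes the state, and $I(X_k;Y_k)=\log 2$.
Give utility $1-a$ to the benign sender, $a$ to the malicious sender, and $0$ to the receiver.
In the unique best response profile, the malicious type attacks at every step.
The receiver's data have the same law under both types, so $\pi_k=\pi_0$ for all $k$ and Assumption~\ref{as:pref} holds.
\end{proof}

The same example rules out reading the condition as positive capacity, or as positive information under the uniform law on $\mathcal{X}$.
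When $|\mathcal{X}|=2$, each of these readings implies Assumption~\ref{as:defense}.2, so Theorem~\ref{thm:main} applies to all of them.

For general $\mathcal{X}$, the proof of the theorem in~\cite{SSS} infers from the channel condition that
\begin{equation}\label{eq:gap}
 \limsup_k\max_y|m_k(y)-b_k(y)|>0
\end{equation}
along a path on which attacks persist.
Since $|m_k(y)-b_k(y)|\leq2\sqrt{2D_k}$, the first assertion of Theorem~\ref{thm:main} shows that~\eqref{eq:gap} has probability zero.
We thus obtain asymptotic security under every reading of the condition that justifies this inference.

Next, Lemma~\ref{lem:budget} remains useful without Assumption~\ref{as:pref}.

\begin{cor}[Number of Attacks]\label{cor:count}
Let Assumptions~\ref{as:defense}, \ref{as:finite}, and~\ref{as:info} hold, and let the benign type always play $\ab$.
\begin{enumerate}
\item For $c\in(0,1)$, the number $N_c$ of steps with $A_k\neq\ab$ and $\pi_k(\tm)\leq c$ satisfies
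\[
 \E[N_c]\leq\frac1\delta\sqrt{\frac{\pi_0(\tb)}{\pi_0(\tm)}\cdot\frac{c}{1-c}}.
\]
\item Almost surely, there are finitely many attacks or $\pi_k(\tm)\to1$.
\end{enumerate}
\end{cor}
\begin{proof}
Each step counted by $N_c$ has $V_kD_k\geq\delta\sqrt{(1-c)/c}$, so Lemma~\ref{lem:budget} gives the first claim.
The lemma also shows that the sum of $V_k$ over the attack steps is almost surely finite.
If there are infinitely many such steps, then $V_k\to0$ along them.
At every other step $m_k=b_k$, and hence $V_{k+1}=V_k$ by~\eqref{eq:step} in the Appendix.
Each $V_k$ therefore equals its value at the first attack step not before $k$, and the whole sequence tends to zero.
\end{proof}

The second claim settles the variant of~\eqref{eq:bayes} printed in~\cite{SSS}.
Keep $V_k$ as defined through~\eqref{eq:bayes}.
The variant multiplies its own odds in favor of $\tb$ at step $k$ by
\[
 p(I^{\rm r}_k|\tb)/p(I^{\rm r}_k|\tm)=(V_{k+1}/V_0)^2.
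\]
If attacks never stop, these factors tend to zero almost surely, so the variant belief in $\tm$ tends to one.
Assumptions~\ref{as:defense}--\ref{as:pref} therefore give asymptotic security for that rule as well.

Finally, our argument uses Assumption~\ref{as:info} on the sender's side only to ensure that, for each type, $A_k$ is a function of $(U_{0:k},Y_{0:k-1})$.
This remains true if she also observes past measurements and reactions.
Covertness may affect whether Assumption~\ref{as:pref} holds, but once that assumption is granted it plays no further part.

\section{Numerical Example}
\label{sec:num}

Take the link of Section~\ref{subsec:mot} with the values used in~\cite{SSS}, namely $\lambda=0.55$, $\pi_0(\tm)=0.15$, and the threshold $c=0.85$.
Then $\delta=1-2\sqrt{0.55\cdot0.45}\approx0.005013$.
For every strategy of the malicious type, Corollary~\ref{cor:count} gives
\[
 \E[N_c]\leq\frac{17}{3\delta}<1131.
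\]

For comparison, suppose that she attacks at every step.
The odds in favor of $\tm$ are then $(3/17)(11/9)^{S_k}$, where $S_k$ is a simple random walk from zero that steps up with probability $0.55$.
We have $\pi_k(\tm)\leq c$ exactly when $S_k\leq17$.
On average the walk visits each level $j\geq0$ ten times, and each level $j<0$ exactly $10(9/11)^{|j|}$ times.
Hence $\E[N_c]=180+45=225$, about one fifth of the general bound.

\section{Conclusion}
\label{sec:conc}

We have derived the asymptotic security theorem of~\cite{SSS}, with its channel condition stated for each pair of states, from one telescoping sum.
The same sum bounds the expected number of attacks made while the belief is below a threshold.
It does not bound the time of the last attack, and it does not derive Assumption~\ref{as:pref} from the utilities.
Finding conditions on the utilities that imply this assumption would clarify what is gained by hiding the reactions.

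\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:budget}}

The entries $\hat x_{0:k}$ and $r_{0:k-1}$ of $\irk$ are determined by the inputs and measurements, in the same way for both types.
So~\eqref{eq:law} and~\eqref{eq:bayes} give
\begin{equation}\label{eq:step}
 V_{k+1}=V_k\sqrt{b_k(Y_k)/m_k(Y_k)},
\end{equation}
where $m_k(Y_k)>0$ almost surely.
Given $(U_{0:k},Y_{0:k-1})$, the quantities $V_k$, $m_k$, and $b_k$ are fixed, and $Y_k$ has law $m_k$.
Hence
\[
 \begin{aligned}
 \E[V_{k+1}]&=\E\Big[V_k\sum_y\sqrt{m_k(y)b_k(y)}\Big]\\
 &=\E[V_k]-\E[V_kD_k],
 \end{aligned}
\]
where all expectations are finite sums by Assumption~\ref{as:finite}.
Adding these identities yields
\[
 \E\Big[\sum_{k<n}V_kD_k\Big]=V_0-\E[V_n]\leq V_0.
\]
Let $n\to\infty$ and use monotone convergence.
\hfill\QED

\subsection*{Proof of Theorem~\ref{thm:main}}

By Proposition~\ref{prop:benign} and Lemma~\ref{lem:budget}, $\sum_kV_kD_k<\infty$ almost surely.
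Assumption~\ref{as:pref} says that $\liminf_kV_k>0$ almost surely.
Therefore $\sum_kD_k<\infty$ almost surely.

Now let Assumption~\ref{as:defense} hold, and fix $x\neq x'$.
Mutual information is a continuous function of the law on $\{x,x'\}$ and the two output laws, and it vanishes when the output laws agree.
For any $\eta>0$, the triples with information at least $\eta$ thus form a compact set on which $d$ is positive, hence bounded away from zero.
As there are finitely many pairs of states, $\delta>0$.
Every attack has $X_k\neq\hat X_k$ and so $D_k\geq\delta$.
Since $\sum_kD_k<\infty$, there are almost surely only finitely many attacks.
\hfill\QED

\end{document}
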